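# A Theory of All-Order Wireless Network Optimization: Capacity Region and Finite-Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order wireless optimization describes the deliveries of a client by a mean and a temporal variance. This paper replaces these two numbers by a convex curve, the *profile*, which gives for every $h\ge0$ a rate that is delivered over $T$ slots with outage probability about $e^{-Th}$. We determine exactly which profiles can be given to all clients at once. The result holds under any channel information, for every finite-state network in which deliveries are acknowledged and every initial state is possible. For observed Markov ON-OFF channels, the profiles of each set of clients must add up to at most the profile of their combined channel, and this is also sufficient.

Our main theorem is a finite-time version for these ON-OFF channels. Take any smooth rule for sharing the total service that has convex profiles and satisfies these inequalities, strictly for proper subsets. A single index policy follows the rule to within $O(\log T)$ packets, at all horizons and from typical fluctuations to large deviations. Over Gilbert-Elliott channels, no causal policy improves the order of this gap at the same confidence. We also characterize the achievable queue-overflow exponents under partial channel information, apart from a boundary case.

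## I. Introduction

Wireless scheduling theory has two separate descriptions of the service that a client receives. The first concerns typical behavior. Network utility maximization tells us which throughputs are feasible, and Guo, Nakhleh, Hou, Kompella and Kam [1] added a second statistic, the temporal variance. They found the feasible means and variances over ON-OFF channels, up to the boundary, and attained them with their variance-weighted-deficit (VWD) policy. The second description concerns rare behavior. It optimizes an exponent, such as the decay rate of a queue-overflow probability [7]–[9].

An application experiences the whole distribution of its service. Two clients with the same mean and variance can differ by $\Theta(T)$ packets after a bad period of $T$ slots. This leads to the question behind the second-order program: which distributions can one scheduler provide to all of its clients simultaneously?

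We describe client $i$ by a convex curve $\rho_i(h)$, the rate that it receives with outage exponent $h$. We call the set of feasible tuples of curves the *all-order capacity region*, and we determine it exactly, boundary included. For the ON-OFF model of [1], it is given by
$$\sum_{i\in S}\rho_i(h)\le r_S(h)\quad\text{for all sets }S\text{ and all }h\ge0,\tag{1}$$
where $r_S$ is the curve of the process "some client in $S$ is ON." In an expansion of (1) in powers of $\sqrt h$, the first two terms are the mean and variance constraints of [1]. A similar characterization holds for finite-state networks with interference and with partial, delayed or absent channel information.

An exponent does not see typical fluctuations, so (1) alone does not join the two descriptions. Theorem 5 joins them for the ON-OFF model. For smooth curves that use the full throughput and satisfy (1), strictly for proper subsets, one index policy gives the following guarantee. Up to a probability of $T^{-B}e^{-Th}$, with $B$ as large as desired, a client falls more than $O(\log T)$ packets below $T\rho_i(h)$ only when the channels offer too few transmission opportunities in total. In that event even a scheduler that knows the future must fail some client. The policy depends on neither $T$ nor $h$. VWD is a special case, and the achievability theorem of [1] follows.

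Our constants depend on the network and on the curves. We make no claim about average age of information, which was the application in [1].

Section II defines the model, and Section III computes it for Gilbert-Elliott channels. Sections IV and V prove the outer and inner bounds. Section VI proves the finite-time theorem. Section VII discusses earlier work, and Section VIII concludes.

## II. System Model for All-Order Wireless Network Optimization

An access point (AP) serves $N\ge2$ clients in slots $t=1,2,\dots$. The network has a state $\xi(t)$ in a finite set, and every state has positive probability at $t=1$. In slot $t$, the AP observes a fixed function of $\xi(t)$ and takes one of finitely many actions.

Given the state and the action, and independently of the past, the network draws the next state, a feedback symbol from a finite alphabet, and a delivery vector $Z(t)$ from a finite subset of $\mathbb R_+^N$. The AP learns the last two. A policy may be randomized and may use everything that the AP has seen.

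The **ON-OFF network** of [1] is the following special case. The state is an irreducible Markov chain that the AP observes and does not influence. It determines the indicator $X_i(t)$ that client $i$ is ON. Whenever some client is ON, the AP delivers one packet to one ON client. Channels may be correlated across clients. We put $X_S=\max_{i\in S}X_i$ and $X=X_{\{1,\dots,N\}}$.

For a bounded scalar or vector process $Y$, write $Y(s,t]=\sum_{\tau=s+1}^tY(\tau)$ and $Y[t]=Y(0,t]$. Define
$$\gamma_Y(\theta)=\liminf_{T\to\infty}-\frac1T\log E\,e^{-\theta\cdot Y[T]}.$$
This function is finite, vanishes at $0$, and is concave by Hölder's inequality. The **profile** of a nonnegative scalar process is
$$r_Y(h)=\sup_{\theta>0}\frac{\gamma_Y(\theta)-h}{\theta},\qquad h\ge0.$$
We abbreviate $r_S=r_{X_S}$ and $r=r_X$.

A **target** is a nonnegative, nonincreasing, continuous, convex function on $[0,\infty)$. Every profile is a target. Lemma 2 will show that $r_Y$ is the largest target $\rho$ such that, for every $h$, each rate below $\rho(h)$ is missed with probability at most $e^{-Th+o(T)}$.

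**Definition 1 (All-order capacity region).** A tuple of targets $\rho=(\rho_1,\dots,\rho_N)$ is in the all-order capacity region if one policy gives $r_{Z_i}(h)\ge\rho_i(h)$ for all $i$ and all $h\ge0$. □

The network itself is summarized by one function. For $\theta\in\mathbb R_+^N$, let
$$\Gamma_L(\theta)=\max_\pi\min_s\Big(-\log E^\pi_s\,e^{-\theta\cdot Z[L]}\Big),$$
where $\pi$ ranges over $L$-slot policies and $s$ over initial states. These policies are mixtures of finitely many deterministic ones, so a maximizer $\pi_{L,\theta}$ exists. Running two policies in succession gives $\Gamma_{L+L'}\ge\Gamma_L+\Gamma_{L'}$. By Fekete's lemma,
$$\Gamma(\theta)=\lim_{L\to\infty}\Gamma_L(\theta)/L$$
exists. The functions $\Gamma_L/L$ share a Lipschitz constant, so the convergence is uniform on compact sets.

In an ON-OFF network, we may take $\pi_{L,\theta}$ to serve the ON client with the largest $\theta_i$, because this maximizes $\theta\cdot Z[L]$ on every sample path.

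## III. The All-Order Model of Markov and Gilbert-Elliott Channels

### A. Relation to the Second-Order Model

We use two standard facts about a function $Y$ of a finite irreducible Markov chain with transition matrix $P$. Let $m_Y$ be its mean and $v_Y^2=\lim_T E(Y[T]-Tm_Y)^2/T$ its temporal variance.

* **(M1)** The number $e^{-\gamma_Y(\theta)}$ is the Perron root of the matrix $P(s,s')e^{-\theta Y(s')}$ [18, Sec. 3.1]. This root is simple, so it and its normalized positive eigenvector are analytic in the matrix entries. Also, $\gamma_Y'(0)=m_Y$ and $\gamma_Y''(0)=-v_Y^2$.
* **(M2)** By the Poisson equation, $Y(t,t+L]-Lm_Y$ is a martingale with bounded increments plus a bounded term. Hence its conditional mean is $O(1)$, its fourth moment is $O(L^2)$, and deviations of order $L$ are exponentially unlikely.

Write $m_S$ for the mean of $X_S$, and $m,v^2$ for the mean and temporal variance of $X$. By (M1), $r_S(0)=m_S$.

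Suppose that $v>0$. For small $h$, we have $r(h)=\gamma_X'(\theta)$, where $\theta>0$ solves $h=\gamma_X(\theta)-\theta\gamma_X'(\theta)$. It follows that $u\mapsto r(u^2/2)$, $u\ge0$, extends analytically through $0$, with
$$r(u^2/2)=m-vu+\frac{k_3}{6v^2}u^2+O(u^3).\tag{2}$$
Here $k_3=\gamma_X'''(0)$ is the third cumulant per slot. The second-order model thus consists of the first two coefficients of the profile.

### B. Gilbert-Elliott Channels

Let the channels be independent two-state chains. Channel $i$ turns OFF with probability $p_i$ and turns ON with probability $q_i$, where $0<p_i,q_i<1$. Although $X_S$ is driven by $2^{|S|}$ states, its exponent function solves a scalar equation.

**Theorem 1.** *For nonempty $S$ and $\theta>0$, we have $\gamma_{X_S}(\theta)=\theta-\log\lambda$, where $\lambda>1$ is the unique solution of*
$$(e^\theta-1)\sum_{k\ge1}\lambda^{-k}\prod_{i\in S}\frac{p_i+q_i(1-p_i-q_i)^k}{p_i+q_i}=1.$$

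*Proof.* Let $P$ be the transition matrix of the channels in $S$, and let $e_0$ be the indicator vector of the all-OFF state $0$. The product equals $P^k(0,0)$. The series decreases from $\infty$ to $0$ on $(1,\infty)$, so $\lambda$ exists and is unique.

Put $b=e^\theta-1$. The matrix in (M1) is $e^{-\theta}P(I+be_0e_0^{\mathsf T})$. The positive vector $\varphi=\sum_{k\ge1}\lambda^{-k}P^ke_0$ satisfies $b\varphi(0)=1$. Therefore $P(I+be_0e_0^{\mathsf T})\varphi=P\varphi+Pe_0=\lambda\varphi$, and the Perron root is $e^{-\theta}\lambda$. ∎

## IV. An Outer Bound of the All-Order Capacity Region

The next lemma plays the role that the Cauchy–Schwarz inequality plays in [1].

**Lemma 1.** *Let $Y=(Y_1,\dots,Y_n)$ be a bounded nonnegative process. For every $\theta\in\mathbb R_+^n$,*
$$\gamma_Y(\theta)\ge\min_{h\ge0}\Big[h+\sum_k\theta_kr_{Y_k}(h)\Big].$$

*Proof.* Let $x$ be a supergradient of $\gamma_Y$ at $\theta$, and put $h=\gamma_Y(\theta)-\theta\cdot x$. Then $\gamma_Y(\theta')\le h+\theta'\cdot x$ for all $\theta'$. Taking $\theta'=0$ gives $h\ge0$. Taking $\theta'$ on the $k$-th axis gives $r_{Y_k}(h)\le x_k$. Hence $h+\sum_k\theta_kr_{Y_k}(h)\le\gamma_Y(\theta)$. ∎

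**Lemma 2.** *For a bounded nonnegative scalar process $Y$ and a target $\rho$, the following are equivalent.*

1. *$r_Y\ge\rho$.*
2. *$\Pr\big(Y[T]\le T(\rho(h)-\epsilon)\big)\le e^{-Th+o(T)}$ for all $h\ge0$ and $\epsilon>0$.*
3. *$\gamma_Y(\theta)\ge\min_{h\ge0}[h+\theta\rho(h)]$ for all $\theta\ge0$.*

*Proof.* The Chernoff bound shows that 1 implies 2.

Assume 2. Fix $\theta$ and $\epsilon$, and let $h_k=k\epsilon$ for $0\le k\le n$, where $h_n\ge\theta\rho(0)$. Split $Ee^{-\theta Y[T]}$ according to the first $k$ with $Y[T]>T(\rho(h_k)-\epsilon)$. The $k$-th part is at most
$$\exp\big(-T[h_k+\theta\rho(h_k)-\epsilon-\theta\epsilon]+o(T)\big).$$
The part with no such $k$ is at most $e^{-T\theta\rho(0)+o(T)}$. Letting $\epsilon\to0$ gives 3.

Assume 3. Fix $h>0$, and let $-a\le0$ be a subgradient of $\rho$ at $h$. If $a>0$, then $h$ attains the minimum for $\theta=1/a$, so $r_Y(h)\ge\rho(h)$. If $a=0$, then $\gamma_Y(\theta)\ge\theta\rho(h)$ for all $\theta$, and we let $\theta\to\infty$. Continuity covers $h=0$. ∎

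**Theorem 2.** *If $\rho$ is in the all-order capacity region, then*
$$g_\rho(\theta):=\min_{h\ge0}\big[h+\theta\cdot\rho(h)\big]\le\Gamma(\theta)\quad\text{for all }\theta\in\mathbb R_+^N.\tag{3}$$

*Proof.* Let $p_{\min}>0$ be the smallest initial probability. Every policy satisfies $Ee^{-\theta\cdot Z[T]}\ge p_{\min}e^{-\Gamma_T(\theta)}$, so $\gamma_Z\le\Gamma$. If the policy achieves $\rho$, Lemma 1 gives $g_\rho\le\gamma_Z$. ∎

## V. Scheduling Policy with Matching Inner Bound

**Theorem 3.** *For every network of Section II, a tuple of targets is in the all-order capacity region if and only if it satisfies (3).*

Each value $\Gamma(\theta)$ is the optimum of a separate problem with a single objective. The theorem says that these separate tests suffice for one policy to meet a continuum of requirements for every client.

### A. The Moving-Target-Deficit Policy

Let $\Theta\subset\mathbb R_+^N$ be compact and convex. Let $g$ be concave on $\Theta$, with a bounded choice of supergradients $g'$. Divide time into blocks of $L$ slots, and start from any $\theta^1\in\Theta$. In block $b$, run $\pi_{L,\theta^b}$, observe the total delivery vector $Z^b$ of the block, and set
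$$\theta^{b+1}=\Pi_\Theta\big(\theta^b+\eta\,(Lg'(\theta^b)-Z^b)\big),$$
where $\Pi_\Theta$ is Euclidean projection and $\eta>0$. We call this the *moving-target-deficit* (MTD) policy.

For $g=g_\rho$, we can take $g'(\theta)=\rho(h)$, where $h$ attains the minimum in (3). Then $\theta_i/\eta$ is a deficit counter for client $i$. Its target rate $\rho_i(h)$ moves with a level $h$ that is common to all clients.

**Lemma 3.** *Suppose that $g\le\Gamma$ on $\Theta$. For every $\epsilon>0$, there are $L,\eta,C$ such that, under MTD and from every initial state,*
$$E\,e^{-\theta\cdot Z(s,t]}\le Ce^{-(t-s)(g(\theta)-\epsilon)}\quad\text{for all }\theta\in\Theta,\ 0\le s\le t.$$

*Proof.* Let $D$ be the diameter of $\Theta$, and let $G$ bound $\|g'(\theta)-Z(t)\|$. Choose $L$ so that $\Gamma_L\ge L(g-\epsilon/2)$ on $\Theta$, and choose $\eta$ with $\eta LG^2\le\epsilon$.

The function $\ell_b(\theta)=Lg(\theta)-\theta\cdot Z^b$ is concave, and projection does not increase distances. Hence
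$$\|\theta^{b+1}-\theta\|^2\le\|\theta^b-\theta\|^2-2\eta\big(\ell_b(\theta)-\ell_b(\theta^b)\big)+\eta^2L^2G^2.$$
Summing over any $n$ consecutive blocks gives, on every sample path,
$$\sum_b\ell_b(\theta)\le\sum_b\ell_b(\theta^b)+\frac{D^2}{2\eta}+\frac{nL\epsilon}2.$$
Given the past and the state at the start of block $b$, the expectation of $e^{\ell_b(\theta^b)}$ is at most $e^{Lg(\theta^b)-\Gamma_L(\theta^b)}\le e^{L\epsilon/2}$. Therefore $E\exp\sum_b\ell_b(\theta)\le e^{D^2/(2\eta)+nL\epsilon}$. The incomplete blocks at the ends of $(s,t]$ cost a constant factor. ∎

*Proof of Theorem 3.* Necessity is Theorem 2. Assume (3). In epoch $k=1,2,\dots$, run a fresh copy of MTD with $g=g_\rho$, $\Theta=[0,k]^N$ and $\epsilon=1/k$. Let $C_k\ge2$ be its constant in Lemma 3. Give epoch $k$ a length of at least $k\log(C_1\cdots C_{k+1})$.

Fix $\theta\in[0,j]^N$, and let $\tau_j$ be the number of slots before epoch $j$. For $T$ in epoch $k+1>j$, applying Lemma 3 epoch by epoch gives
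$$-\log Ee^{-\theta\cdot Z[T]}\ge(T-\tau_j)\big(g_\rho(\theta)-1/j\big)-T/k.$$
Letting $T\to\infty$ and then $j\to\infty$ yields $\gamma_Z\ge g_\rho$. On the $i$-th axis, this is statement 3 of Lemma 2 for $Z_i$ and $\rho_i$. ∎

### B. The Region of ON-OFF Networks

**Theorem 4.** *In an ON-OFF network, a tuple of targets is in the all-order capacity region if and only if it satisfies (1).*

*Proof.* Assume (3). For $\theta=\beta\mathbf 1_S$, we have $\Gamma(\theta)=\gamma_{X_S}(\beta)$. Lemma 2, applied to $X_S$ and the target $\sum_{i\in S}\rho_i$, gives (1).

For the converse, sort $\theta$ as $\theta_{(1)}\ge\dots\ge\theta_{(N)}\ge\theta_{(N+1)}:=0$. Let $S_k$ contain the first $k$ clients in this order, and put $\beta_k=\theta_{(k)}-\theta_{(k+1)}$. Then $\max_i\theta_iX_i=\sum_k\beta_kX_{S_k}$. Lemma 1, applied to $(X_{S_1},\dots,X_{S_N})$, gives
$$\Gamma(\theta)\ge\min_{h\ge0}\Big[h+\sum_k\beta_kr_{S_k}(h)\Big].\tag{4}$$
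Since $\theta\cdot\rho=\sum_k\beta_k\sum_{i\in S_k}\rho_i$, condition (1) implies (3). ∎

### C. Application to Queue Overflow

Let a network of Section II also generate a finite-valued arrival vector $J(t)$, which the AP learns together with $Z(t)$. Regard $Z$ as offered service, so that
$$Q_i(t)=\big(Q_i(t-1)+J_i(t)-Z_i(t)\big)^+,\qquad Q_i(0)=0.$$
Call $\nu\in(0,\infty)^N$ *achievable* if some policy gives $\sup_tEe^{\nu_iQ_i(t)}<\infty$ for all $i$. Define $\Gamma^{\rm net}$ as $\Gamma$, with $Z-J$ in place of $Z$. Let $\Theta_\nu=\{\theta\ge0:\sum_i\theta_i/\nu_i=1\}$.

**Corollary 1.** *The vector $\nu$ is achievable if $\min_{\Theta_\nu}\Gamma^{\rm net}>0$. It is not achievable if this minimum is negative.*

*Proof.* We have $Q_i(t)=\max_{s\le t}(J_i-Z_i)(s,t]$. If $\nu$ is achievable, taking $s=0$ shows that $\gamma_{Z-J}\ge0$ at the vertices of $\Theta_\nu$. By concavity, $\Gamma^{\rm net}\ge\gamma_{Z-J}\ge0$ on $\Theta_\nu$.

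Now let the minimum be $c>0$. Lemma 3 does not use the sign of $Z$, so it applies to $Z-J$ with $\Theta=\Theta_\nu$, $g\equiv c$ and $\epsilon=c/2$. It gives $Ee^{\nu_iQ_i(t)}\le\sum_{s\le t}Ce^{-c(t-s)/2}$, which is bounded in $t$. ∎

This covers Markov channels with overlapping probing sets or delayed observations. In that generality, MTD needs the network model in order to compute $\pi_{L,\theta}$.

## VI. Scheduling Policy with a Logarithmic Gap

This section concerns ON-OFF networks. We replace the $o(T)$ errors of Section V by $O(\log T)$ packets.

**Definition 2 (Admissible sharing rule).** Let $f_1,\dots,f_N$ be bijections of $\mathbb R$ with negative, locally Lipschitz derivatives. They form an admissible sharing rule if each $\rho_i(h):=f_i(\sqrt{2h})$ is convex and, for all $h\ge0$,
$$\sum_{i\in S}\rho_i(h)<r_S(h)\quad\text{for all nonempty proper subsets }S,\tag{5}$$
$$\sum_{i=1}^N\rho_i(h)\le r(h),\quad\text{with equality at }h=0.\tag{6}$$
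We write $F=\sum_if_i$, $\mu_i=f_i(0)$, $\sigma_i=-f_i'(0)$ and $\sigma=\sum_i\sigma_i$. □

The number $f_i(u)$ is the rate owed to client $i$ when the total rate is $F(u)$. A negative value demands nothing. Since $\rho_i(h)\to-\infty$ and $r_S\ge0$, the slack in (5) is at least some $\delta>0$.

**Theorem 5.** *Fix an ON-OFF network, an admissible sharing rule, and $B>0$. There are a causal policy and a constant $K$ such that, for all $T\ge2$ and all real $u$,*
$$\Pr\Big(X[T]\ge TF(u)\ \text{ and }\ Z_i[T]<Tf_i(u)-K\log T\text{ for some }i\Big)\le T^{-B}e^{-T(u^+)^2/2}.\tag{7}$$

To interpret (7), note that $\sum_iZ_i[T]=X[T]$. Under every policy, causal or not, some client therefore receives less than $Tf_i(u)$ with probability at least $\Pr(X[T]<TF(u))$. With an allowance of $K\log T$ packets, one causal policy meets this lower bound up to the right side of (7), for all $u$ and $T$ together.

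### A. The Water-Level-Deficit Policy

The policy has parameters $\kappa\in(0,1]$ and $A\ge1$. At the end of slot $t$, the AP finds the *level* $u_t$, which is the solution $u$ of
$$\sum_i\sigma_i\big(x_i+t^{-A}e^{\kappa x_i}\big)=0,\qquad x_i=\frac{tf_i(u)-Z_i[t]}{\sigma_i}.\tag{8}$$
The left side decreases strictly from $\infty$ to $-\infty$, so the solution is unique. Let $x_i(t)$ be the value of $x_i$ at $u_t$. In slot $t+1$, the AP serves the ON client with the largest $x_i(t)$. The choice in slot 1 is arbitrary. We call this the *water-level-deficit* (WLD) policy.

Without the exponential terms, the level would divide $X[t]$ exactly according to the rule. These terms raise the level when some client lags far behind its share.

Below, $C$ and $c$, with or without numerical subscripts, are positive constants that depend only on the network and the rule. Constants $C_A$ may also depend on $\kappa$ and $A$. We write $H^t$ for the history through slot $t$.

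A summand of (8) is positive if $x_i\ge0$ and negative if $x_i\le-1$. Hence $x_i(t)<0$ for some $i$, and $x_j(t)>-1$ for some $j$. This gives $f_i(u_t)<1$ and $f_j(u_t)>-\sigma_j$. Consequently $|u_t|\le C$, and $c\le|f_k'(u_t)|\le C$ for all $k$.

Equation (8) also gives
$$R_t:=X[t]-tF(u_t)=t^{-A}\sum_i\sigma_ie^{\kappa x_i(t)}\in(0,Ct].\tag{9}$$
Thus, on every sample path and for $t\ge2$,
$$x_i(t)\le C_A\log t,\qquad Z_i[t]\ge tf_i(u_t)-C_A\log t.\tag{10}$$

Interpolate $Z[t]$ linearly between integers, and denote its slope by $\dot Z$. Then (8) defines $u_t$ for real $t\ge1$, and $u_t$ is continuously differentiable between integers. Put $w_i=1+\kappa t^{-A}e^{\kappa x_i(t)}$. Differentiating (8), with $f_i$ and $f_i'$ evaluated at $u_t$, gives
$$\sigma_i\dot x_i=f_i+tf_i'\dot u-\dot Z_i,\qquad
t\dot u=\frac{\sum_iw_i(f_i-\dot Z_i)-\frac A{\kappa t}\sum_i\sigma_i(w_i-1)}{\sum_iw_i|f_i'|}.\tag{11}$$
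Also, $\dot w_i=(w_i-1)(\kappa\dot x_i-A/t)$. For $t\ge t_0:=\lceil A/\kappa\rceil$, it follows that
$$|\dot u|\le C/t,\qquad|\dot x_i|\le C,\qquad|\dot w_i|\le C\kappa(w_i-1).\tag{12}$$

Let $h_t=(u_t^+)^2/2$ and $V_t=th_t$. We first show that the level is rarely high.

**Lemma 4.** *There are $\kappa$ and $C_0$, both independent of $A$, such that $Ee^{V_t}\le C_At^{C_0}$ for all integers $t\ge1$.*

*Proof.* Define
$$\theta_i(t)=\frac{u_t^+w_i}{\sum_jw_j|f_j'(u_t)|},\qquad\omega_t=1-\frac1{\max_iw_i},\qquad\varepsilon_t=\frac1t+\kappa u_t^+\omega_t.$$
The vector $\theta(t)$ is bounded by $C$. By (11),
$$\dot V=h_t+u_t^+t\dot u\le h_t+\theta(t)\cdot\big(f(u_t)-\dot Z\big).$$

Fix an integer $t\ge t_0$. By (12), each $w_i-1$ changes by a factor of at most $e^{C\kappa}$ during $[t,t+1]$. Hence $\log w_i$ changes by at most $C\kappa\omega_t$. The vector $\theta$ is Lipschitz in $u$ with constant $C$, and Lipschitz in $(\log w_i)_i$ with constant $Cu^+$. It therefore changes by at most $C\varepsilon_t$ during the slot.

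The numbers $\theta_i(t)$ are ordered like the $x_i(t)$, so WLD serves an ON client with the largest $\theta_i(t)$. Thus
$$V_{t+1}-V_t\le h_t+\theta(t)\cdot f(u_t)-\max_i\theta_i(t)X_i(t+1)+C\varepsilon_t.\tag{13}$$

We claim that
$$h_t+\theta(t)\cdot f(u_t)\le\Gamma(\theta(t))-\delta\big(\max_i\theta_i(t)-\min_i\theta_i(t)\big).\tag{14}$$
If $u_t\le0$, both sides vanish. Otherwise $\rho_i'(h_t)=f_i'(u_t)/u_t$, and so $1+\sum_i\theta_i(t)\rho_i'(h_t)=0$. By convexity, $h_t$ minimizes $h+\theta(t)\cdot\rho(h)$. Inequality (14) now follows from (4), (5) and (6), since $\sum_{k<N}\beta_k=\max_i\theta_i-\min_i\theta_i$.

Some $x_i(t)$ is negative, so $\min_iw_i\le1+1/t$. Therefore
$$\max_i\theta_i(t)-\min_i\theta_i(t)\ge cu_t^+(\omega_t-1/t).\tag{15}$$

Let $\varphi_\theta$ be the normalized right Perron vector of $P(s,s')e^{-\max_i\theta_iX_i(s')}$. Its eigenvalue is $e^{-\Gamma(\theta)}$. By (M1), $\log\varphi_\theta$ is bounded and Lipschitz on bounded sets of $\theta$.

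Put $W_t=e^{V_t}\varphi_{\theta(t)}(\xi(t))$. Replacing $\varphi_{\theta(t+1)}$ by $\varphi_{\theta(t)}$ in $W_{t+1}$ costs a factor of at most $e^{C\varepsilon_t}$. Combining (13)–(15), we obtain
$$E[W_{t+1}\mid H^t]\le W_t\exp\big(C/t+(C\kappa-c\delta)u_t^+\omega_t\big).$$
Choose $\kappa$ so that $C\kappa\le c\delta$. Then $EW_{t+1}\le e^{C/t}EW_t$. Since $V_t\le Ct_0$ for $t\le t_0$, iteration proves the lemma. ∎

We fix this $\kappa$. The next lemma shows that, at small levels, the shares $Tf_i(u_T)$ leave at most one packet unassigned, with high probability.

**Lemma 5.** *There is $h_0>0$ with the following property. For every $B>0$, there is $A$ such that, for all sufficiently large $T$ and all $h\in[0,h_0]$,*
$$\Pr(R_T>1,\ V_T\ge Th)\le T^{-B}e^{-Th}.$$

*Proof.* Let $y_i=x_i+R_t/\sigma$ and $\|y\|^2=\sum_i\sigma_iy_i^2$. By (8) and (9), $\sum_i\sigma_iy_i=0$.

*Step 1: drift of $\|y\|$.* We have $f_i(u)=\mu_i+O(|u|)$ and $f_i'(u)=-\sigma_i+O(|u|)$. By (11) and (12),
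$$\frac12\frac d{dt}\|y\|^2=\sum_i\sigma_iy_i\dot x_i\le y\cdot(\mu-\dot Z)+C|u_t|\,\|y\|.\tag{16}$$

Consider $L$ slots following an integer $t\ge\max(t_0,L^2)$. During these slots, $y$ moves by at most $CL$ and $u$ by at most $C/L$. Sort $y(t)$ in decreasing order. Let $S_k$ contain the first $k$ clients, and put $\beta_k=y_{(k)}-y_{(k+1)}$ for $k<N$. Then $\sum_{k<N}\beta_k\ge c\|y(t)\|$.

WLD serves the ON client with the largest current $y_i$. In each slot $\tau$ of the block, we therefore have
$$y(t)\cdot Z(\tau)\ge\sum_{k<N}\beta_kX_{S_k}(\tau)+y_{(N)}X(\tau)-CL.$$
By (5) and (6) at $h=0$,
$$y(t)\cdot\mu\le\sum_{k<N}\beta_k(m_{S_k}-\delta)+y_{(N)}m.$$
Integrating (16) and using (M2) gives
$$E\big[\|y(t+L)\|^2-\|y(t)\|^2\mid H^t\big]\le(-cL+C+CL|u_t|)\|y(t)\|+CL^2.$$

Fix $L$ with $-cL+C\le-4$. Since $a'-a\le(a'^2-a^2)/(2a)$ for $a>0$, the expected change of $\|y\|$ over the block is at most $-1$ whenever $CL|u_t|\le1$ and $\|y(t)\|\ge CL^2$. This change is bounded by $CL$. Hence, for a small fixed $\lambda>0$ and under the same conditions,
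$$E\big[e^{\lambda(\|y(t+L)\|-\|y(t)\|)}\mid H^t\big]\le e^{-\lambda/2}.$$

*Step 2: adding the level.* By (12), $|\dot V|\le C|u_t|$. For a small fixed $u_0>0$ and large $t$, the condition $|u_t|\le u_0$ thus implies $V_{t+L}-V_t\le\lambda/4$. Put $G_t=e^{V_t+\lambda\|y(t)\|}$. Treating large and small $\|y(t)\|$ separately, we get
$$E[G_{t+L}\mid H^t]\le e^{-\lambda/4}G_t+Ce^{V_t}\quad\text{on }\{|u_t|\le u_0\}.\tag{17}$$

Call $t$ *typical* if $u_t\le u_0$ and $X[t]\le tF(-u_0)$. At a typical time, (9) gives $|u_t|\le u_0$ and $R_t\le Cu_0t$. Since $\sum_i\sigma_ix_i=-R_t$, (10) then gives $\|y(t)\|\le C_1u_0t+C_A\log t$. Reduce $u_0$ so that $C_1u_0\le1/(32L)$. None of $L,\lambda,u_0$ depends on $A$.

We have $F(-u_0)>m$. By Lemma 4 and (M2), for large $T$, all integers in $[T/2,T]$ are typical except with probability $e^{-c_2T}$.

*Step 3: iteration.* Let $n=\lfloor T/(2L)\rfloor$ and $s_k=T-(n-k)L$ for $0\le k\le n$. Let $\mathcal E_k$ be the event that $s_0,\dots,s_k$ are typical, and put $a_k=E[G_{s_k}\mathbf 1_{\mathcal E_k}]$. For large $T$, we have $\|y(s_0)\|\le n/8$ on $\mathcal E_0$. Lemma 4 and (17) give
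$$a_0\le e^{\lambda n/8}C_AT^{C_0},\qquad a_{k+1}\le e^{-\lambda/4}a_k+C_AT^{C_0}.$$
Hence $a_n\le C_AT^{C_0}$.

Since $x_i<y_i\le C\|y\|$, (9) shows that $R_T>1$ implies $e^{\lambda\|y(T)\|}\ge cT^{c_3A}$. By Markov's inequality,
$$\Pr(R_T>1,\ V_T\ge Th)\le C_AT^{C_0-c_3A}e^{-Th}+e^{-c_2T}.$$
Take $h_0=c_2/2$, and choose $A$ with $c_3A\ge C_0+B+1$. ∎

*Proof of Theorem 5.* Use WLD with the parameters just chosen, and put $h=(u^+)^2/2$. On the event in (7), (10) gives, for some $i$,
$$T\big(f_i(u)-f_i(u_T)\big)>(K-C_A)\log T.\tag{18}$$
Take $K$ so large that the right side is at least 1. Then $u_T>u$, so $V_T\ge Th$. Every $f_j$ is decreasing, so
$$R_T\ge T\big(F(u)-F(u_T)\big)>1.$$
If $h\le h_0$, Lemma 5 proves (7) for large $T$.

If $h>h_0$, then $\sqrt{2h_0}<u<u_T\le C$. By (18),
$$V_T-Th\ge Tu(u_T-u)\ge c(K-C_A)\log T.$$
By Lemma 4, this has probability at most $C_AT^{C_0-c(K-C_A)}e^{-Th}$. This proves (7) for large $K$ and $T$, uniformly in $u$.

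Finitely many values of $T$ remain. The condition $X[T]\ge TF(u)$ forces $F(u)\le1$, and hence $f_i(u)\le C$. For these $T$, the event in (7) is empty once $K$ is large enough. ∎

By (10), Lemma 4 and Lemma 2, WLD attains the profiles $\rho_i^+$. We now turn to what it achieves beyond exponents.

### B. Consequences for the Delivery Distribution

Let $Y_i(T)=Tf_i\big(F^{-1}(X[T]/T)\big)$ be the exact share of client $i$ in the realized total.

**Corollary 2.** *Under the policy of Theorem 5 with $B\ge3$,*
$$\Pr\Big(\max_i|Z_i[T]-Y_i(T)|>NK\log T\Big)\le2T^{1-B}.\tag{19}$$
*Client $i$ has mean $\mu_i$ and temporal variance $\sigma_i^2v^2/\sigma^2$. Over the Gilbert-Elliott channels of Section III-B, no causal policy satisfies (19) with $o(\log T)$ in place of $NK\log T$.*

*Proof.* Apply (7) at the $T+1$ points $u=F^{-1}(k/T)$, $0\le k\le T$. Except with probability $2T^{1-B}$, every difference $Z_i[T]-Y_i(T)$ is at least $-K\log T$. These differences sum to zero, which proves (19).

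The differences are always $O(T)$, so their second moments are $O(\log^2T)$. Moreover,
$$Y_i(T)-T\mu_i=\frac{\sigma_i}\sigma(X[T]-Tm)+O\big((X[T]-Tm)^2/T\big).$$
The mean follows from the Borel–Cantelli lemma, and the variance from (M2).

For the last claim, let $\alpha\in(0,1)$ be the smallest transition probability of the joint channel state, and let $n=\lfloor\log T/\log(1/\alpha)\rfloor$. Given $H^{T-n}$, consider two continuations: only client 1 is ON in the last $n$ slots, or only client 2 is. Each has conditional probability at least $1/T$. They give the same $Y_1(T)$, and values of $Z_1[T]$ that differ by $n$. Hence $|Z_1[T]-Y_1(T)|\ge n/2$ with probability at least $1/T$. ∎

Admissible rules are plentiful. Near $u=0$, their higher coefficients are constrained only through their sum.

**Lemma 6.** *Suppose that $\sum_i\mu_i=m$, and that $\sum_{i\in S}\mu_i<m_S$ for all nonempty proper $S$. Let $f_i$ be twice continuously differentiable near $0$, with $f_i(0)=\mu_i$ and $f_i'(0)<0$. If $\sum_if_i(u)\le r(u^2/2)$ for small $u\ge0$, then $f$ agrees near $0$ with an admissible sharing rule.*

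*Proof.* For small $u>0$, we have $\rho_i''(u^2/2)=(uf_i''-f_i')/u^3>0$. Hence there is $h_1>0$ such that, on $[0,h_1]$, the $\rho_i$ are convex, have negative slope, and satisfy (5) and (6).

Since $\rho_i'(h)\to-\infty$ as $h\downarrow0$, there is $\bar h\in(0,h_1)$ such that the tangents of all $\rho_i$ at $\bar h$ are negative at $h_1$. Replace $\rho_i$ by its tangent on $[\bar h,\infty)$. This does not increase $\rho_i$ on $[\bar h,h_1]$, and makes it negative afterwards. So (5) and (6) hold everywhere. Finally, continue $f_i$ linearly to the left of a small negative $u$. ∎

Two examples show the range of the theorem.

First, take $\mu$ as in Lemma 6, and any $\sigma_i>0$ with $\sigma\ge v$. Putting $\theta=u/\sigma$ in the definition of $r$ gives $r(u^2/2)\ge m-\sigma u-O(u^2)$. Lemma 6 therefore applies to $f_i(u)=\mu_i-\sigma_i(u+Mu^2)$ for large $M$. The resulting rule has the form $f_i=\mu_i+\sigma_i\psi$, with a common function $\psi$. WLD then ranks clients by $(t\mu_i-Z_i[t])/\sigma_i$, which is VWD. Corollary 2 recovers Theorems 3 and 4 of [1]. It also shows that VWD implements only affine shares of the total.

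Second, take two clients with $m_{\{i\}}>m/2$ and $v>0$. By (2) and Lemma 6, for any $a>0$ we may use
$$f_1(u)=\tfrac12r(u^2/2)+au^2,\qquad f_2(u)=\tfrac12r(u^2/2)-au^2$$
for small $u\ge0$. The clients have identical second-order models. At a small outage exponent $h$, however, their shares differ by $4ahT$ packets, and no capacity is lost in creating this difference.

## VII. Related Works

The second-order framework is due to Guo et al. [1], [2]. Wang and Hou carried it to unreliable channels whose state is unknown [3]. These works control the means and temporal variances of deliveries.

The quantity $\gamma_Y(\theta)/\theta$ is the effective capacity of Wu and Negi [4]. The profile is a long-run, lower-tail form of the entropic value-at-risk of Ahmadi-Javid [5]. Qiao, Gursoy and Velipasalar [6] study effective-capacity regions of multiple-access channels with one fixed exponent per user.

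Stolyar [7] and Venkataramanan and Lin [8] optimize overflow exponents with complete channel information. Gopalan, Caramanis and Shakkottai [9] do so with partial information, for i.i.d. channels and disjoint observable subsets. Corollary 1 removes these two restrictions. Their policies need no channel statistics, and their criterion is the stationary tail rather than a uniform exponential moment. Borkar [10] treats a risk-sensitive constraint in a fully observed chain, using mixtures of stationary policies. We know of no earlier characterization of whole profiles for all clients, or of a bound such as (7).

Several of our tools are borrowed. The update in MTD is Zinkevich's projected gradient method [11], used as an approachability strategy in the manner of [12], [13]. It also has the form of drift-plus-penalty [14], with $h$ as the penalty. Dividing a random total by increasing functions of that total goes back to Borch's theory of risk sharing [15]. Step 1 of Lemma 5 combines the Lyapunov function of [1] with the drift arguments of Hajek [16] and of Eryilmaz and Srikant [17]. The level equation (8) and its analysis in Lemma 4 are what allow these arguments to be used at exponentially small probabilities.

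## VIII. Conclusion

We determined the all-order capacity region of finite-state networks with acknowledged deliveries and a fully supported initial state. For observed Markov ON-OFF channels, it is the family of subset inequalities (1), whose first two coefficients are the second-order constraints. For those channels, one index policy implements any admissible sharing rule to within $O(\log T)$ packets, across typical and rare channel realizations. The exact region and the logarithmic bound concern service counted from the first slot. Lemma 3 covers all time windows with an arbitrarily small loss in the exponent. Whether a logarithmic gap is possible on all windows remains open.

## References

[1] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, "A theory of second-order wireless network optimization and its application on AoI," *IEEE INFOCOM*, 2022. arXiv:2201.06486.

[2] D. Guo, K. Nakhleh, I-H. Hou, S. Kompella, and C. Kam, "AoI, timely-throughput, and beyond: A theory of second-order wireless network optimization," arXiv:2407.15983, 2024.

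[3] L. Wang and I-H. Hou, "Understanding the fundamental trade-off between age of information and throughput in unreliable wireless networks," *ACM MobiHoc*, 2025. arXiv:2508.12185.

[4] D. Wu and R. Negi, "Effective capacity: A wireless link model for support of quality of service," *IEEE Trans. Wireless Commun.*, 2003.

[5] A. Ahmadi-Javid, "Entropic value-at-risk: A new coherent risk measure," *J. Optim. Theory Appl.*, 2012.

[6] D. Qiao, M. C. Gursoy, and S. Velipasalar, "Transmission strategies in multiple access fading channels with statistical QoS constraints," arXiv:1009.3253, 2010.

[7] A. L. Stolyar, "Large deviations of queues sharing a randomly time-varying server," *Queueing Systems*, 2008.

[8] V. J. Venkataramanan and X. Lin, "On wireless scheduling algorithms for minimizing the queue-overflow probability," *IEEE/ACM Trans. Netw.*, 2010.

[9] A. Gopalan, C. Caramanis, and S. Shakkottai, "Wireless scheduling with partial channel state information: Large deviations and optimality," arXiv:1405.6307, 2014.

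[10] V. S. Borkar, "Risk-sensitive control, single controller games and linear programming," arXiv:2310.17277, 2023.

[11] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[13] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," *COLT*, 2011.

[14] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[15] K. Borch, "Equilibrium in a reinsurance market," *Econometrica*, 1962.

[16] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

[17] A. Eryilmaz and R. Srikant, "Asymptotically tight steady-state queue length bounds implied by drift conditions," *Queueing Systems*, 2012.

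[18] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
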